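# How many null steps does a convex function need? Instance-wise bounds for partly inexact oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** A partly inexact oracle has to be accurate only when its answer meets a given target. We determine, up to one logarithmic factor, how many calls to such an oracle are needed to reach the target, for each individual convex function, starting center and target above the infimum. The methods considered are those that search within a fixed multiple of the distance $R$ from the center to the target level set. The answer is the least $k$ for which this set contains a ball of codimension at most $k$ and radius $R/\sqrt k$, centered within distance $2R$. One deterministic bundle method attains this number up to a logarithm. Against the worst admissible oracle, no such method gains more than a constant factor on $k$, even if it is randomized and knows the function up to a rotation. The logarithm cannot be avoided in general when the function is unknown. We derive bounds for minimization, including dimension-free ones under quadratic growth that depend additively on the number of nonsmooth directions and on the condition number.

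**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction and general aim

Let $f:\mathbb R^n\to\mathbb R$ be convex and consider

$$\min f(u),\quad u\in\mathbb R^n. \tag{1.1}$$

The function is accessible through a *partly inexact* oracle. Given a point $u$ and a target $\gamma$, it returns $f_u\in\mathbb R$ and $g_u\in\mathbb R^n$ such that

$$\begin{cases} f(\cdot)\geqslant f_u+\langle g_u,\cdot-u\rangle-\eta,\\ f_u\geqslant f(u)-\eta\quad\text{whenever } f_u\leqslant\gamma,\end{cases} \tag{1.2}$$

where $\eta\geqslant0$ need not be known. Such oracles go back to [4,7,9]. De Oliveira, Sagastizábal and Lemaréchal [5] include them in a general convergence theory for proximal bundle methods, where a center $\hat u$ stays fixed during *null steps* until some trial point gives enough descent. Their theory is qualitative. We ask how many null steps are needed, and we ask it for the function at hand rather than for the worst member of a class.

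To describe the answer, take $\eta=0$ and $\inf f<\gamma<f(\hat u)$. Let $Q=\{f\leqslant\gamma\}$ and $R=\operatorname{dist}(\hat u,Q)$, and let $r$ be the largest radius of a ball in $Q$ centered within $2R$ of $\hat u$. The *descent dimension* is the least $k\geqslant1$ such that $Q$ contains a ball of radius $R/\sqrt k$ of some affine subspace of codimension at most $k$, centered within $2R$ of $\hat u$. We prove the following.

- Given any $\rho_0\in(0,R]$, Algorithm 3.2 reaches the target in $O\big(k\log(2+R/\min\{r,\rho_0\})\big)$ calls. Its trial points stay within $5R$ of $\hat u$ (Theorem 4.3).
- Against the worst oracle satisfying (1.2), any method whose trial points stay within $\beta R$ of $\hat u$ needs $\Omega(k/\beta^4)$ calls. The method may be randomized and may know $f$ up to a rotation about $\hat u$. If $Q$ lies within $\beta R$ of $\hat u$, the trial points can be arbitrary (Theorem 5.2).
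- For a method that does not know $f$, a loss of order $\log(R/r)$ is in general unavoidable (Proposition 5.5).

So, on every instance, one method is within a logarithm of the best method of this kind designed for that instance. The same statements hold for finding a point in a convex set with nonempty interior from a separation oracle.

Existing complexity results concern classes of problems [14]. For sets containing a ball of radius $r$ centered within distance $D$, Obozov and Gasnikov [15] obtain the sharp order $1+n\log(1+D^2/(nr^2))$; see also [17]. Since $k\leqslant\min\{n,\lceil R^2/r^2\rceil\}$, our bound recovers this order up to a logarithm, and $k$ can be much smaller than both terms. With exact oracles, bundle methods are known to benefit from growth and smoothness [6,8] and from piecewise smoothness [13]. We know of no earlier upper and lower bounds that nearly match on each convex function in arbitrary dimension. The closest in spirit are the local minimax bounds for stochastic oracles in [2], which are attained in dimension one.

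Several ingredients are borrowed. Comparing with algorithms that know the input up to a symmetry follows [1]. Our master program regularizes the method of inscribed ellipsoids [18]. Its objective is a relative entropy between Gaussian distributions, used for classification in [3], and quadratic terms appear in the volumetric methods of [10,15]. Random rotations are a standard tool for lower bounds [19]. The main new step is Lemma 5.1: either the oracle can keep hiding the direction of the level set, or that set contains a large ball of small codimension.

Only oracle calls are counted, and master programs are solved exactly. The lower bounds use the freedom that (1.2) leaves to the oracle, so they do not apply to exact oracles.

Section 2 defines the benchmark and the descent dimension. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. Section 5 proves the lower bounds, Sect. 6 returns to (1.1), and Sect. 7 evaluates the bounds for several families of functions.

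## 2 Oracles, methods and descent dimension

We write $B(a,t)$ for the closed Euclidean ball, $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $|\cdot|_F$ for the Frobenius norm. The letters $c,C$ and the symbol $O(\cdot)$ involve positive absolute constants only. To *contract* a set toward $p$ with ratio $\tau\in[0,1]$ is to apply the map $x\mapsto(1-\tau)p+\tau x$.

### 2.1 Oracle examples

An oracle is any rule whose answers satisfy (1.2). It may depend on earlier calls, as a warm-started solver does.

*Example 2.1 (Lagrangian relaxation)* Let $f(u)=\max_{x\in X}L(x,u)$ with $L(x,\cdot)$ affine. The maximization can stop at the first $x$ with $L(x,u)>\gamma$ and return the linearization $L(x,\cdot)$. It has to be completed, to accuracy $\eta$, only if no such $x$ turns up. □

When $\eta=0$, an answer with $f_u>\gamma$ gives a halfspace that contains $Q=\{f\leqslant\gamma\}$ and excludes $u$. Conversely, every separating direction can occur.

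**Lemma 2.2** *Let $\inf f<\gamma$ and $b:=\sup_Q\langle g,\cdot\rangle<\langle g,u\rangle$. Then $f$ has an affine minorant that exceeds $\gamma$ at $u$ and whose slope is a positive multiple of $g$.*

*Proof* Slater's condition gives a multiplier $\lambda\geqslant0$ such that $\langle g,x\rangle-b\leqslant\lambda(f(x)-\gamma)$ for all $x$ [16, Thm. 28.2]. Since $g\ne0$, we have $\lambda>0$. Take the function $\gamma+(\langle g,\cdot\rangle-b)/\lambda$. □

Every closed convex set with nonempty interior is the level set $\{f\leqslant1\}$ of a translated gauge. Our algorithm uses its linearizations only through the corresponding halfspaces, so separation oracles are covered too.

### 2.2 The cost of a descent step: what it means

Fix $f$, $\hat u$ and $\gamma$ with $\inf f<\gamma<f(\hat u)$, and take $\eta=0$. A method that knew $f$ completely would succeed at once, so we hide the orientation of the axes and nothing else. For an orthogonal matrix $U$, put $f^U(u):=f(\hat u+U(u-\hat u))$.

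A method is *$\beta$-confined*, where $\beta\geqslant1$, if all its trial points lie in $B(\hat u,\beta R)$. For instance, projecting $\hat u$ onto the $\gamma$-level set of the cutting-plane model is 1-confined. Projecting the current iterate instead, as in level methods [11], is 2-confined by Fejér monotonicity.

**Definition 2.3** $N_\beta(f,\hat u,\gamma)$ is the least $T$ for which some $\beta$-confined method has the following property. For every $U$ and every oracle for $f^U$ with target $\gamma$, with probability at least $1/2$ one of the first $T$ trial points satisfies $f^U(u)\leqslant\gamma$. The method may be randomized and may depend on $f,\hat u,\gamma$, but not on $U$. Without confinement we write $N_\infty$.

Lower targets would not help, because an answer with $f_u>\gamma$ is also admissible for each of them.

### 2.3 The descent dimension

A *disc* with center $a$, radius $t$ and direction $W$ is a set $a+(W\cap B(0,t))$, where $W$ is a subspace. Its codimension is $n-\dim W$.

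**Definition 2.4** Let $Q$ be nonempty, closed and convex, with $R:=\operatorname{dist}(\hat u,Q)>0$. The *descent dimension* $k(\hat u,Q)$ is the least integer $k\geqslant1$ such that $Q$ contains a disc of codimension at most $k$ and radius $R/\sqrt k$, with center in $B(\hat u,2R)$.

As before, $r$ is the largest radius of a ball in $Q$ with center in $B(\hat u,2R)$. It is positive when $Q$ has nonempty interior. Points and balls are discs, so

$$k(\hat u,Q)\leqslant\min\{n,\lceil R^2/r^2\rceil\}. \tag{2.1}$$

**Lemma 2.5** *If $Q$ contains a disc of codimension at most $d$ and radius $t$ with center in $B(\hat u,D)$, then $k(\hat u,Q)\leqslant\max\{d,\lceil D^2/t^2\rceil\}$.*

*Proof* Contract the disc toward the projection of $\hat u$ onto $Q$, with ratio $R/D\leqslant1$. The result lies in $Q$, has radius $Rt/D$, and has its center in $B(\hat u,2R)$. □

## 3 Main ingredients in the algorithm

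In Sects. 3–5 the origin is placed at the center, so $\hat u=0$.

### 3.1 Master program and aggregate objects

The bundle consists of the linearizations $f_j^L(\cdot)=f_{u_j}+\langle g_j,\cdot-u_j\rangle$, $j\in J$, obtained at null steps, that is, with $f_{u_j}>\gamma$. They define

$$P:=\{u: f_j^L(u)\leqslant\gamma,\ j\in J\}.$$

If $P\neq\emptyset$, all the $g_j$ are nonzero. The master program selects an ellipsoid $z+A\,B(0,1)$ inside $P$, with $A$ symmetric positive definite, that resembles the ball $B(0,\sigma)$:

$$\begin{cases}\min_{z,A}\ \ \dfrac{|z|^2+|A|_F^2}{2\sigma^2}-\log\det\dfrac A\sigma-\dfrac n2\\[2mm] \text{s.t. }\ f_j^L(z)+|Ag_j|\leqslant\gamma,\quad j\in J.\end{cases} \tag{3.1}$$

We denote its optimal value by $\Psi_\sigma(P)$. If $s_1,\dots,s_n$ are the eigenvalues of $A/\sigma$, the objective equals

$$\frac{|z|^2}{2\sigma^2}+\sum_i\varphi(s_i),\qquad\varphi(s):=\frac{s^2-1}2-\log s\geqslant0. \tag{3.2}$$

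**Lemma 3.1** (Aggregate objects) *If $P$ has nonempty interior, (3.1) has a unique solution $(z,A)$. There are multipliers $\lambda_j\geqslant0$, vanishing on inactive constraints, such that*

$$z=-\sigma^2\sum_j\lambda_jg_j,\qquad\Gamma+\sum_j\nu_jv_jv_j^\top=I, \tag{3.3}$$

*where $\Gamma:=A^2/\sigma^2$, $v_j:=Ag_j/|Ag_j|$ and $\nu_j:=\lambda_j|Ag_j|$. In particular, $A\preceq\sigma I$ and $\nu:=\sum_j\nu_j=\operatorname{tr}(I-\Gamma)$.*

*If $P$ contains the disc with center $a$, radius $t$ and direction $W$, then*

$$t\sum_j\lambda_j|\Pi_Wg_j|+\frac{\langle z,z-a\rangle}{\sigma^2}\leqslant\nu. \tag{3.4}$$

*Proof* The objective is strictly convex with compact sublevel sets. The constraints are convex and differentiable, and they satisfy Slater's condition. Hence a unique solution and multipliers exist.

Stationarity in $z$ is the first identity in (3.3). With $S:=\sum_j\lambda_jg_jg_j^\top/|Ag_j|$, stationarity in $A$ reads

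$$\tfrac12(AS+SA)=A^{-1}-A/\sigma^2 .$$

As $A\succ0$, this equation has the unique solution $S=A^{-2}-I/\sigma^2$. Multiplying by $A$ on both sides gives the second identity.

If $\lambda_j>0$, constraint $j$ is active, so the inclusion of the disc in $P$ gives

$$\langle g_j,a\rangle+t|\Pi_Wg_j|\leqslant\langle g_j,z\rangle+|Ag_j|.$$

Multiply by $\lambda_j$, add, and use (3.3) to obtain (3.4). □

As in proximal bundle methods, the trial point $z$ is a step from the center against an aggregate subgradient. Moreover, $A=\sigma I$ on the orthogonal complement of the slopes, so (3.1) can be solved in their span. The number $\nu$ is a soft count of the directions in which the bundle has flattened the ellipsoid.

### 3.2 The algorithm

The method maintains an estimate $\rho$ of $R$ and an estimate $\kappa$ of the descent dimension.

**Algorithm 3.2** (Descent step) The input is the center $\hat u=0$, the target $\gamma$, and $\rho_0>0$. Set $J=\emptyset$, $\rho=\rho_0$ and $\kappa=1$.

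STEP 1. If $P$ has empty interior, stop with failure. While $\operatorname{dist}(0,P)\geqslant2\rho$, double $\rho$.

STEP 2. Set $\sigma=\rho/(2\sqrt\kappa)$ and solve (3.1). If the test

$$\frac{|z|^2}{2\sigma^2}+\nu\leqslant34\kappa \tag{3.5}$$

fails, double $\kappa$ and repeat Step 2.

STEP 3. Call the oracle at $z$ with target $\gamma$. If $f_z\leqslant\gamma$, return $z$ (*descent step*). Otherwise add the linearization to the bundle and go to Step 1 (*null step*). □

## 4 Complexity analysis

### 4.1 Progress at null steps

For fixed $\sigma$, each null step raises the optimal value by an absolute constant, however shallow the new cut may be.

**Lemma 4.1** *Let $(z,A)$ solve (3.1) for $P$. Let $P'$ be obtained by adding a linearization that exceeds $\gamma$ at $z$. If $P'$ has nonempty interior, then*

$$\Psi_\sigma(P')\geqslant\Psi_\sigma(P)+\tfrac1{27}.$$

*Proof* Let $(z',A')$ be the solution for $P'$. Write $z'=z+Aw$ and $(A')^2=A(I+E)^2A$, with $I+E$ symmetric positive definite. Then

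$$|A'g|=|(I+E)Ag|,\qquad\det A'=\det A\,\det(I+E),\qquad\frac{|A'|_F^2-|A|_F^2}{2\sigma^2}\geqslant\operatorname{tr}(\Gamma E).$$

Put $t_j:=\langle v_j,w\rangle$, $e_j:=\langle v_j,Ev_j\rangle$ and $h_j:=-t_j-e_j$. If $\nu_j>0$, constraint $j$ is active at $(z,A)$ and holds at $(z',A')$. This means that $t_j+|(I+E)v_j|\leqslant1$, and hence $h_j\geqslant0$.

By (3.3), $\langle z,z'-z\rangle/\sigma^2=-\sum_j\nu_jt_j$ and $\operatorname{tr}(\Gamma E)=\operatorname{tr}E-\sum_j\nu_je_j$. Therefore

$$\Psi_\sigma(P')-\Psi_\sigma(P)\geqslant\sum_j\nu_jh_j+\tfrac12\langle w,\Gamma w\rangle+\big[\operatorname{tr}E-\log\det(I+E)\big].$$

The three terms on the right are nonnegative. Suppose that each is less than $1/27$. Since $x-\log(1+x)\geqslant\frac13\min\{x^2,\frac14\}$ for $x>-1$, we get $|E|_F<1/3$.

Let $g$ be the new slope and $v:=Ag/|Ag|$. The new constraint gives $\langle v,w\rangle+|(I+E)v|<0$, so $|w|\geqslant2/3$.

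On the other hand, $t_j^2\leqslant|w|h_j+|t_j||e_j|$ when $\nu_j>0$. From (3.3) we have $\sum_j\nu_jt_j^2\leqslant|w|^2$ and $\sum_j\nu_je_j^2\leqslant\sum_j\nu_j|Ev_j|^2\leqslant|E|_F^2$. The Cauchy–Schwarz inequality now yields

$$|w|^2=\langle w,\Gamma w\rangle+\sum_j\nu_jt_j^2\leqslant\frac2{27}+|w|\Big(\frac1{27}+\frac13\Big).$$

Dividing by $|w|\geqslant2/3$ gives $|w|\leqslant13/27$, a contradiction. □

### 4.2 The role of the test and the upper bound

For the rest of this section let $Q:=\{f\leqslant\gamma-\eta\}$, so that $Q\subset P$ at all times by (1.2). We assume that

$$Q\text{ has nonempty interior},\qquad0<\rho_0\leqslant R=\operatorname{dist}(0,Q). \tag{4.1}$$

Write $k=k(0,Q)$ and $\Lambda_0:=\log(6+6R/r)$.

**Lemma 4.2** *Under (4.1), the following holds at Step 2.*

*(i) If $\kappa\geqslant k$, the test (3.5) is passed. Hence $\kappa<2k$ throughout.*

*(ii) If (3.5) is passed, then $|z|\leqslant\sqrt{17}\,\rho\leqslant5R$ and $\Psi_\sigma(P)\leqslant68\kappa\Lambda_0$.*

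*Proof* Step 1 maintains $\rho\leqslant R$ and ensures that some $p\in P$ has $|p|<2\rho$. Contract $Q$ toward $p$ with ratio $\rho/R$. This shows that $P$ contains a disc of codimension at most $k$ and radius $\rho/\sqrt k$, and also a ball of radius $\rho r/R$. Each has a center $a$ with $|a|\leqslant4\rho$, that is, $|a|^2/\sigma^2\leqslant64\kappa$.

(i) If $\kappa\geqslant k$, the disc has radius at least $2\sigma$. Let $W$ be its direction. Using $A\preceq\sigma I$, the identity $\lambda_jg_j=\nu_jA^{-1}v_j$ and (3.3), we find

$$\begin{aligned}\sigma\sum_j\lambda_j|\Pi_Wg_j|&\geqslant\sum_j\lambda_j\langle v_j,A\Pi_Wg_j\rangle=\operatorname{tr}\big(A\Pi_WA^{-1}(I-\Gamma)\big)\\&=\operatorname{tr}\big(\Pi_W(I-\Gamma)\big)\geqslant\nu-\kappa.\end{aligned}$$

The second line holds because $A$ commutes with $\Gamma$ and $0\preceq I-\Gamma\preceq I$. Insert this bound in (3.4) with $t=2\sigma$, and use $\langle z,z-a\rangle\geqslant(|z|^2-|a|^2)/2$. We obtain

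$$\frac{|z|^2}{2\sigma^2}+\nu\leqslant2\kappa+\frac{|a|^2}{2\sigma^2}\leqslant34\kappa.$$

(ii) The test gives $|z|^2\leqslant68\kappa\sigma^2=17\rho^2$. Apply (3.4) to the ball and use $\langle z,z-a\rangle\geqslant-|a|^2/4$:

$$\frac{\rho r}R\sum_j\lambda_j|g_j|\leqslant\nu+16\kappa\leqslant50\kappa.$$

Let $e$ be a unit eigenvector of $A/\sigma$ with eigenvalue $s\in(0,1]$. Then

$$\sum_j\lambda_j|g_j|\geqslant\sum_j\lambda_j\langle g_j,e\rangle\langle v_j,e\rangle=\frac1{s\sigma}\sum_j\nu_j\langle v_j,e\rangle^2=\frac{1-s^2}{s\sigma}.$$

The two displays give $1/s\leqslant1+25\sqrt\kappa\,R/r$. By (i) and (2.1), $\kappa\leqslant2(1+R/r)^2$, so $\log(1/s)\leqslant2\Lambda_0$.

Finally, $\varphi(s)\leqslant(1-s^2)\log(1/s)$, which is the inequality $x\log(1/x)\leqslant1-x$ at $x=s^2$. Therefore (3.2) is at most $|z|^2/(2\sigma^2)+2\Lambda_0\nu\leqslant68\kappa\Lambda_0$. □

**Theorem 4.3** (Upper bound) *Assume (4.1). For every oracle satisfying (1.2), Algorithm 3.2 returns a point $z$ with $f_z\leqslant\gamma$ after at most*

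$$C\,k(\hat u,Q)\,\log\Big(2+\frac R{\min\{r,\rho_0\}}\Big)$$

*calls. All its trial points lie in $B(\hat u,5R)$.*

*Proof* The last claim is in Lemma 4.2(ii). The calls made with a given value of $\kappa$ are consecutive, and the corresponding optimal values of (3.1) lie in $[0,68\kappa\Lambda_0]$. Take two successive such calls, and mark the later one with primes.

If $\rho'=\rho$, the optimal value increases by at least $1/27$, by Lemma 4.1.

If $\rho'>\rho$, take $p\in P$ with $|p|<2\rho$ and contract the later ellipsoid toward $p$ with ratio $\rho/\rho'=\sigma/\sigma'$. The result lies in $P$ and its center has norm at most $(2+\sqrt{17})\rho$. Its matrix divided by $\sigma$ equals $A'/\sigma'$. By (3.2),

$$\Psi_\sigma(P)\leqslant\Psi_{\sigma'}(P')+2(2+\sqrt{17})^2\kappa\leqslant\Psi_{\sigma'}(P')+75\kappa.$$

The second case occurs at most $\Lambda_1:=\log_2(R/\rho_0)$ times. Hence at most $1+\Lambda_1+27\kappa(68\Lambda_0+75\Lambda_1)$ calls are made with this $\kappa$. Summing over the powers of two below $2k$ ends the proof. □

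*Remark 4.4 (Finiteness of Step 2)* Even without (4.1), the loop in Step 2 is finite. The point $p$ is a disc of codimension $n$, so the proof of Lemma 4.2(i) applies as soon as $\kappa\geqslant n$. □

## 5 Lower bounds

In this section $\eta=0$, $\inf f<\gamma<f(0)$ and $Q=\{f\leqslant\gamma\}$. Let $\bar x$ be the projection of the origin onto $Q$. Then $|\bar x|=R$ and

$$\langle x,\bar x\rangle\geqslant R^2\quad\text{for all }x\in Q. \tag{5.1}$$

### 5.1 Hiding the level set

Think of $V$ below as the space of directions that a method has discovered. By (5.1), a confined method cannot succeed while $V$ is nearly orthogonal to $\bar x$. The oracle therefore looks for a cut whose new direction is also nearly orthogonal to $\bar x$. The only obstruction is a disc in $Q$.

**Lemma 5.1** (Alternative) *Let $\beta\geqslant1$ and $0<\delta\leqslant R$. Let $V$ be a subspace with $|\Pi_V\bar x|\leqslant R/(2\beta)$, let $u\in V\cap B(0,\beta R)$, and put $y:=\Pi_{V^\perp}\bar x$. At least one of the following holds.*

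*(a) Some $g$ satisfies $\sup_Q\langle g,\cdot\rangle<\langle g,u\rangle$ and $|\langle g,y\rangle|\leqslant\delta\,|\Pi_{V^\perp}g|$.*

*(b) $Q$ contains a disc of codimension at most $\dim V+1$ and radius $\delta/16$, with center in $B(0,2\beta R)$.*

*Proof* Suppose that (a) fails. The set $\mathcal G:=\{g:\sup_Q\langle g,\cdot\rangle<\langle g,u\rangle\}$ is convex. It contains $-\bar x$, by (5.1) and because $\langle u,\bar x\rangle\leqslant R^2/2$. The form $\langle\cdot,y\rangle$ does not vanish on $\mathcal G$ and equals $-|y|^2$ at $-\bar x$, so it is negative on $\mathcal G$. Setting $\mathcal E:=V^\perp\cap B(0,\delta)$, we deduce from the failure of (a) that

$$\langle g,y+e\rangle<0\quad\text{for all }g\in\mathcal G,\ e\in\mathcal E. \tag{5.2}$$

We first show that for each $e\in\mathcal E$ there is $\lambda\in[0,1]$ such that

$$p(e,\lambda):=(1-\lambda)\bar x+\lambda u+\tfrac14(y+e)\in Q. \tag{5.3}$$

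Suppose that the half-line $\{u+t(y+e):t\geqslant0\}$ were at positive distance from $Q$. Strong separation would give $g\in\mathcal G$ with $\langle g,y+e\rangle\geqslant0$, contrary to (5.2). So there are $t_i\geqslant0$ with $\operatorname{dist}(u+t_i(y+e),Q)\to0$.

Since $\langle u+t_i(y+e),\bar x\rangle\leqslant R^2/2+2t_iR^2$, (5.1) gives $\liminf t_i\geqslant1/4$. For large $i$ put $\lambda_i:=\min\{1,1/(4t_i)\}$. Then $\lambda_it_i\to1/4$, and a subsequence of $\{\lambda_i\}$ has a limit $\lambda$. The distance from $(1-\lambda_i)\bar x+\lambda_i(u+t_i(y+e))$ to $Q$ tends to zero by convexity. This proves (5.3).

Next we make $\lambda$ independent of $e$. The pairs $(e,\lambda)\in\mathcal E\times[0,1]$ satisfying (5.3) form a compact convex set. Its fibers are nonempty intervals $[\psi_-(e),\psi_+(e)]$, where $\psi_-$ is convex and $\psi_+$ is concave on $\mathcal E$. Let $s\in V^\perp$ be a subgradient of $\psi_-$ at $0$, and put

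$$W:=V^\perp\cap s^\perp,\qquad\lambda_0:=\psi_-(0),\qquad h:=\psi_+(0)-\lambda_0\geqslant0.$$

For $e\in\mathcal E\cap W$ we have $\psi_+(\pm e)\geqslant\psi_-(\pm e)\geqslant\lambda_0$. By concavity,

$$\lambda_0\leqslant\psi_-(e)\leqslant\psi_+(e)\leqslant2\psi_+(0)-\psi_+(-e)\leqslant\lambda_0+2h.$$

Interpolating between $0$ and $e$ gives

$$\psi_-(e/4)\leqslant\lambda_0+\tfrac12h\leqslant\lambda_0+\tfrac34h\leqslant\psi_+(e/4).$$

Thus $p(0,\lambda_0+h/2)+e/16\in Q$ for all $e\in\mathcal E\cap W$. The center of this disc has norm at most $\beta R+R/4$, which proves (b). □

### 5.2 A lower bound for every instance

**Theorem 5.2** (Lower bound) *Let $f$ be convex, $\inf f<\gamma<f(\hat u)$ and $\beta\geqslant1$. Then*

$$N_\beta(f,\hat u,\gamma)\geqslant2^{-17}\beta^{-4}\,k(\hat u,Q).$$

*If $Q\subset B(\hat u,\beta R)$, the same bound holds for $N_\infty(f,\hat u,\gamma)$.*

*Proof* Let $T\geqslant1$ be an integer with $k(0,Q)>2^{17}\beta^4T$. We show that $T$ calls do not suffice. Put $\delta:=R/(8\beta\sqrt T)$.

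By (2.1), $n-2T\geqslant64\beta^2T$. Moreover, alternative (b) in Lemma 5.1 is impossible when $\dim V<2T$, since Lemma 2.5 would then give $k(0,Q)\leqslant\lceil2^{16}\beta^4T\rceil$.

Draw $U$ from the Haar measure on the orthogonal group. The oracle for $f^U$ maintains a subspace $V$, initially $\{0\}$, and treats a trial point $u$ as follows.

1. It adjoins $x:=Uu$ to $V$. If now $|\Pi_V\bar x|>R/(2\beta)$, it *gives up*: it freezes $V$ and answers this call and all later ones exactly.
2. Otherwise it takes $g$ as in Lemma 5.1(a), applied to $V$ and $x$. In the unconfined case, if $|x|>\beta R$, it takes $g=x$. This choice also satisfies (a), because $x\in V$ and $Q\subset B(0,\beta R)$.
3. Lemma 2.2 provides an affine minorant $\ell$ of $f$ with slope parallel to $g$ and $\ell(x)>\gamma$. The oracle returns the linearization $\ell(U\cdot)$ and adjoins $g$ to $V$.

The admissible choices of $\ell$ are described by Borel conditions on $(V,x,\ell)$, so we can fix a universally measurable choice depending only on $(V,x)$. All answers satisfy (1.2). During the first $T$ calls we have $\dim V<2T$ in item 2. No trial point reaches the target before the oracle gives up.

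We now follow $Z:=|\Pi_V\bar x|^2$. Adjoining $g$ either leaves $V$ unchanged or increases $Z$ by

$$\frac{\langle g,y\rangle^2}{|\Pi_{V^\perp}g|^2}\leqslant\delta^2 .$$

To treat the trial points, fix the random seed of the method. Until the oracle gives up, $U$ is used only by applying $U$ or $U^\top$ to a vector determined by the results of the previous such applications. By invariance of the Haar measure and induction, the conditional law of $U$ given those results is uniform among the orthogonal matrices that agree with them. These are the matrices for which $U^\top$ has a prescribed restriction to $V$.

Consequently, the component of the next $x=Uu$ in $V^\perp$ either vanishes or has a uniformly distributed direction in $V^\perp$. Adjoining it increases $Z$ by at most $R^2/(n-2T)$ in conditional expectation. After $T$ calls,

$$\mathbb E\,Z\leqslant T\delta^2+\frac{TR^2}{n-2T}\leqslant\frac{R^2}{32\beta^2}.$$

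Giving up requires $Z>R^2/(4\beta^2)$, which by Markov's inequality has probability at most $1/8$. Averaging over the seed, we find a matrix $U$ for which the method succeeds with probability at most $1/8$. □

The numbers $k$, $R$ and $r$ are invariant under rotations about $\hat u$. Theorems 4.3 and 5.2 thus combine into our main result.

**Corollary 5.3** (Instance optimality) *Let $f$ be convex, $\eta=0$, $\inf f<\gamma<f(\hat u)$ and $k=k(\hat u,Q)$. For every $\beta\geqslant5$,*

$$c\,\beta^{-4}k\leqslant N_\beta(f,\hat u,\gamma)\leqslant C\,k\log(2+R/r).$$

*For every $\beta\geqslant1$ and $\rho_0\in(0,R]$, Algorithm 3.2 is 5-confined and reaches the target within*

$$C\beta^4\log\Big(2+\frac R{\min\{r,\rho_0\}}\Big)\,N_\beta(f,\hat u,\gamma)$$

*calls. If $Q\subset B(\hat u,\beta R)$, this bound also holds with $N_\infty$ in place of $N_\beta$.*

*Remark 5.4 (On confinement)* Some restriction is necessary in Theorem 5.2. Let $a_1,\dots,a_n$ be the columns of $H:=I+\frac1n\mathbf 1\mathbf 1^\top$, and take $f(u)=\max_i(1-\langle a_i,u\rangle)$ and $\gamma=0$.

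Every admissible slope $g$ lies in $-\operatorname{conv}\{a_i\}$, and $\langle a_i,a_j\rangle\geqslant3/n$. Hence $-ng\in Q$ and $N_\infty\leqslant2$. On the other hand, a disc as in Definition 2.4, with center $a$ and direction $W$, satisfies

$$16R^2\geqslant|Ha|^2\geqslant\frac{R^2}k\sum_i|\Pi_Wa_i|^2\geqslant\frac{R^2}k(n-k),$$

so $k\geqslant n/17$. We do not know whether some other method is within a logarithm of $N_\infty$ on all instances. □

### 5.3 The price of not knowing the function

**Proposition 5.5** *Let $m\geqslant2$ be an integer. For every method, possibly randomized and unconfined, there are an oracle and an instance with $R\in[1,2]$, $r=1/(4m)$ and $N_1\leqslant2$ on which the method needs at least $\log_2(m/2)$ calls to succeed with probability $1/2$.*

*Proof* Let $\gamma=1/(4m)$, $a_i=1+i/m$ and $f_i(u)=|u^1-a_i|$ for $i=1,\dots,m$, where $u^1$ is the first coordinate. If $i$ is known, one call at the origin reveals the direction of the level set, and a second call at distance $R$ succeeds.

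Now let $i$ be uniformly distributed. Given $u$, let $a_j$ be the grid point nearest to $u^1$, with ties broken in a fixed way. The oracle returns $x\mapsto a_{j+1}-x^1$ if $j<i$, returns $x\mapsto x^1-a_{j-1}$ if $j>i$, and answers exactly if $j=i$. These answers satisfy (1.2).

Success requires $j=i$, and until then each call has at most two possible answers. So in $T$ calls a deterministic method succeeds for fewer than $2^T$ indices $i$. Averaging over the seed gives $2^T/m\geqslant1/2$. □

## 6 From descent steps to minimization

Assume now that $f$ has a nonempty bounded set of minimizers. Let $u^*$ be one of them, and write $f^*:=f(u^*)$ and $S_G:=\{f\leqslant f^*+G\}$. For $0<\varepsilon\leqslant\Delta$, define

$$K:=\max\big\{k(\hat u,S_G):\ \varepsilon/4\leqslant G\leqslant\Delta,\ \hat u\in S_{4G}\setminus S_G\big\}. \tag{6.1}$$

The maximum is attained, because its terms are integers not exceeding $n$. Let $D$ be the diameter of $S_{4\Delta}$ and $M$ a Lipschitz constant of $f$ on $B(u^*,2D)$. Then $MD\geqslant4\Delta$. We put $\Lambda:=\log(MD/\varepsilon)$.

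### 6.1 Managing the target

The following scheme uses none of $f^*$, $K$, $M$, $D$ or $\eta$.

**Algorithm 6.1** The input is $u_1$, $\varepsilon$ and $\Delta$. Call the oracle at $u_1$ with target $+\infty$ and set $\hat u=u_1$.

For $T=1,2,4,\dots$, make one *pass*. A pass goes through $\delta=\Delta/4,\Delta/8,\dots$ as long as $\delta\geqslant\varepsilon/4$, and does the following twice for each $\delta$.

STEP 1. If $g_{\hat u}=0$, stop.

STEP 2. Run Algorithm 3.2 from $\hat u$ with $\gamma=f_{\hat u}-\delta$ and $\rho_0=\delta/|g_{\hat u}|$, for at most $T$ calls. If it returns a point, make that point the new center. □

**Theorem 6.2** (Minimization) *Suppose $\varepsilon\geqslant4\eta$ and $\Delta\geqslant\max\{\varepsilon,f_{u_1}-f^*\}$. After $O(K\Lambda^2)$ calls, or at termination if that comes first, the center of Algorithm 6.1 satisfies*

$$f(\hat u)\leqslant f^*+\varepsilon+2\eta,$$

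*and so do all later centers. Only $O(\Lambda\log(2K\Lambda))$ of these calls meet their target and therefore have to be accurate.*

*Proof* The quantity $e:=f_{\hat u}-f^*-\eta$ never increases and is at most $\Delta$. Each center has met a target, so

$$e\leqslant f(\hat u)-f^*\leqslant e+2\eta .$$

It suffices to reach $e\leqslant\varepsilon$. If $g_{\hat u}=0$, then $e\leqslant0$ by (1.2).

Consider a run started with $2\delta<e\leqslant4\delta$. Here $\{f\leqslant\gamma-\eta\}=S_G$, with $G:=e-\delta\in(\delta,3\delta]$. Since $\eta\leqslant\delta$, we have $G<f(\hat u)-f^*\leqslant G+3\delta\leqslant4G$. Hence $k(\hat u,S_G)\leqslant K$.

The linearization at $\hat u$ is at most $\gamma$ on $S_G$, so $\rho_0\leqslant R\leqslant D$. Evaluating it at $\hat u+Dg_{\hat u}/|g_{\hat u}|$ gives $D|g_{\hat u}|\leqslant MD+2\eta\leqslant2MD$. Thus $R/\rho_0\leqslant8MD/\varepsilon$.

Also, $B(u^*,G/M)\subset S_G$. Contracting this ball as in Lemma 2.5 gives $R/r\leqslant MD/G\leqslant4MD/\varepsilon$. By Theorem 4.3, the run succeeds provided $T\geqslant T_0$, for some $T_0=O(K\Lambda)$.

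Take the first pass with $T\geqslant T_0$. It enters its first value of $\delta$ with $e\leqslant4\delta$. While $e>2\delta$, each run succeeds and lowers $e$ by at least $\delta$. So the two runs leave $e\leqslant2\delta$, which is the entry condition for $\delta/2$. The last $\delta$ is below $\varepsilon/2$, so the pass ends with $e<\varepsilon$.

Each pass consists of at most $2\log_2(2\Delta/\varepsilon)=O(\Lambda)$ runs. Each run makes at most $T$ calls, of which at most one meets its target. Summing over the passes gives both counts. □

The theorem bounds the time to reach the accuracy; it does not supply a stopping test.

### 6.2 The cost of one reduction of the gap

When $\eta=0$, every target in the decisive pass is at most $f^*+\frac34(f(\hat u)-f^*)$. The next result shows that, from a suitable starting point, a method designed for $f$ needs of the order of $K$ calls for a single such reduction. This remains true with any fixed $\theta<1$ in place of $\frac34$.

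**Theorem 6.3** *Let $\eta=0$ and $\theta\in(0,1)$.*

*(i) There are $G'\in[\varepsilon/8,4\Delta]$ and $u'\in S_{G'}\setminus S_{\theta G'}$ such that, for all $\beta\geqslant1$,*

$$N_\beta(f,u',f^*+\theta G')\geqslant c\,(1-\theta)^2\beta^{-4}K.$$

*(ii) Suppose that, for some $q<1$, $\operatorname{diam}S_{\theta G}\leqslant q\operatorname{diam}S_G$ for all $G\in[\varepsilon,4\Delta]$. Then there are $G'\in[\varepsilon,4\Delta]$ and $u'\in S_{G'}\setminus S_{\theta G'}$ such that*

$$N_\infty(f,u',f^*+\theta G')\geqslant c\,(1-q)^6K.$$

*Proof* Let $(\hat u,G)$ attain the maximum in (6.1).

(i) Let $m$ be the least integer with $\theta^m\leqslant1/8$, so that $m=O(1/(1-\theta))$. Put $G_i:=4\theta^iG$ and $x_0:=\hat u$, and let $x_{i+1}$ be the projection of $x_i$ onto $S_{G_{i+1}}$. Choose $i<m$ maximizing $t:=|x_{i+1}-x_i|$. Then $t>0$, because $x_m\in S_{G/2}$ and $x_0\notin S_G$. Set $u':=x_i$, $G':=G_i$ and $k':=k(u',S_{\theta G'})$.

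The set $S_{4G}$ contains a disc of codimension at most $k'$ and radius $t/\sqrt{k'}$, with center in $B(\hat u,(m+1)t)$. Contract it toward $x_m$ with ratio $1/7$. The result lies in $S_G$, since $\frac17\cdot4G+\frac67\cdot\frac G2=G$, and its center stays in the same ball. Lemma 2.5 gives $K\leqslant49(m+1)^2k'$, and Theorem 5.2 concludes.

(ii) Let $G':=4G$ and $D':=\operatorname{diam}S_{G'}$. By the triangle inequality, one endpoint $u'$ of a diameter of $S_{G'}$ satisfies

$$R':=\operatorname{dist}(u',S_{\theta G'})\geqslant(1-q)D'/2 .$$

Hence $S_{\theta G'}\subset B(u',\beta R')$ with $\beta:=2/(1-q)$.

Contract the disc defining $k':=k(u',S_{\theta G'})$ toward $u^*$ with ratio $1/4$. The result lies in $S_G$, has radius $R'/(4\sqrt{k'})$, and has its center within $D'$ of $\hat u$. Lemma 2.5 gives $K\leqslant17\beta^2k'$. Now apply the second statement of Theorem 5.2. □

If $f(u^*+\cdot)-f^*$ is positively homogeneous of degree $p$, the assumption in (ii) holds with $q=\theta^{1/p}$.

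## 7 Instances

To bound $K$ it is enough to exhibit discs. Suppose that, for each $G\in[\varepsilon/4,\Delta]$, the set $S_G$ contains a disc with center $u^*$, codimension at most $d$ and radius $t(G)$, and that $S_{4G}\subset B(u^*,D(G))$. By Lemma 2.5,

$$K\leqslant\max\Big\{d,\ \sup_G\big\lceil D(G)^2/t(G)^2\big\rceil\Big\}. \tag{7.1}$$

The assumptions of Theorem 6.2 remain in force below. In every case the method is Algorithm 6.1, which is told nothing about the structure.

### 7.1 Lipschitz functions and nearly low-rank subgradients

Taking $d=0$ and $t(G)=G/M$, and using (2.1), gives $K\leqslant\min\{n,\lceil16M^2D^2/\varepsilon^2\rceil\}$. Up to logarithms, these are the classical orders of cutting-plane and subgradient methods.

Suppose now that all subgradients lie within distance $w_d$ of a subspace of dimension at most $d$. In Example 2.1 this is a property of the relaxed constraints alone. The function is then $w_d$-Lipschitz along the orthogonal complement of that subspace, so

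$$K\leqslant\min_{d\geqslant1}\max\big\{d,\lceil16w_d^2D^2/\varepsilon^2\rceil\big\}.$$

For instance, if $w_d\leqslant Md^{-\alpha}$ for all $d$, with $\alpha>0$, then $O\big((MD/\varepsilon)^{2/(1+2\alpha)}\Lambda^2\big)$ calls suffice in any dimension.

### 7.2 Functions that are smooth along a subspace

Suppose that, for some $\mu,L>0$ and some subspace $W$ of codimension $d$,

$$f(u^*+w)\leqslant f^*+\tfrac L2|w|^2\ \text{ for }w\in W,\qquad f(u)\geqslant f^*+\tfrac\mu2|u-u^*|^2\ \text{ for }u\in S_{4\Delta}. \tag{7.2}$$

The first inequality describes the behavior one looks for along the $\mathcal U$-space of [12], and it is required only at the minimizer. With $t(G)^2=2G/L$ and $D(G)^2=8G/\mu$, (7.1) gives $K\leqslant\max\{d,\lceil4L/\mu\rceil\}$. The number of calls is therefore

$$O\big((1+d+L/\mu)\,\Lambda^2\big), \tag{7.3}$$

whatever the dimension and the number of smooth pieces.

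### 7.3 Finite maxima and composite functions

Assume the growth inequality in (7.2). If $f$ is the maximum of $p$ convex functions with $L$-Lipschitz gradients, the first inequality in (7.2) holds on the orthogonal complement of their gradients at $u^*$. Thus (7.3) applies with $d\leqslant p$.

For comparison, [13] obtains $O\big(p(1+\sqrt{L/\mu})\log(1/\varepsilon)\big)$ calls for a wider piecewise smooth class, with an oracle that is exact at every call. In (7.3) the two parameters add rather than multiply. This is smaller when $\Lambda\ll\sqrt{L/\mu}\ll p/\Lambda$, and no accuracy is needed at null steps.

Finally, let $f=h\circ F$ be convex, where $h:\mathbb R^m\to\mathbb R$ is $M_h$-Lipschitz and $F$ has an $L_F$-Lipschitz Jacobian. The first inequality in (7.2) holds with $W=\ker DF(u^*)$ and $L=M_hL_F$. Under the same growth condition, $O\big((m+M_hL_F/\mu)\Lambda^2\big)$ calls suffice, with no separate access to $h$, $F$ or the Jacobian.

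## References

1. Afshani, P., Barbay, J., Chan, T.M.: Instance-optimal geometric algorithms. J. ACM **64**(1), Article 3 (2017)
2. Chatterjee, S., Duchi, J., Lafferty, J., Zhu, Y.: Local minimax complexity of stochastic convex optimization. In: Advances in Neural Information Processing Systems 29 (2016)
3. Crammer, K., Mohri, M., Pereira, F.: Gaussian margin machines. In: Proceedings of AISTATS (2009)
4. de Oliveira, W., Sagastizábal, C.: Level bundle methods for oracles with on-demand accuracy. Optim. Methods Softw. **29**(6), 1180–1209 (2014)
5. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148**, 241–277 (2014)
6. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**(2), 424–454 (2023)
7. Gaudioso, M., Giallombardo, G., Miglionico, G.: An incremental method for solving convex finite min–max problems. Math. Oper. Res. **31**(1), 173–187 (2006)
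8. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
9. Kiwiel, K.C.: Bundle methods for convex minimization with partially inexact oracles. Technical Report, Systems Research Institute, Polish Academy of Sciences (2010)
10. Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: Proceedings of FOCS, pp. 1049–1065 (2015)
11. Lemaréchal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
12. Lemaréchal, C., Oustry, F., Sagastizábal, C.: The $\mathcal U$-Lagrangian of a convex function. Trans. Am. Math. Soc. **352**(2), 711–729 (2000)
13. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
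14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Rodomanov, A., Nesterov, Yu.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. **199**, 305–341 (2023)
18. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**(1), 226–230 (1988)
19. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29, pp. 3639–3647 (2016)
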